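\documentclass{amsart}

\usepackage{amsmath,amsthm,amssymb}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\Sd}{\mathcal{S}_d}
\newcommand{\eps}{\varepsilon}
\newcommand{\musc}{\mu_{\mathrm{sc}}}

\begin{document}
\title[Extremal polynomials for finite free Berry-Esseen]
{Extremal polynomials in the Berry-Esseen theorem for finite free convolution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that the best constant in the Berry-Esseen bound $C_d/\sqrt n$ of Arizmendi and Perales, for standardized real-rooted polynomials of degree $d$ and the L\'evy distance, is $\sqrt d-\frac43\mathfrak a\,d^{-1/6}+O(d^{-1/2})$, where $-\mathfrak a$ is the first zero of the Airy function. For all sufficiently large $d$ it is exactly the constant required by a finite free Poisson polynomial. In the Zolotarev distance $\zeta_3$ this polynomial is the worst case for every $d\geq3$ and every $n$, and the best constant is $(d-1)(d-2)/(6d^{3/2})$. Within the same class it also maximizes the modulus of every finite free cumulant.
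\end{abstract}
\maketitle

\section{Introduction}

The finite free additive convolution $\boxplus_d$ is an operation on polynomials of degree $d$ which goes back to Walsh \cite{Wal}. Marcus, Spielman and Srivastava \cite{MSS} identified it with an expected characteristic polynomial, and it has since been developed as a finite counterpart of free convolution, see \cite{AP18,Mar}.

Its central limit theorem is due to Marcus \cite{Mar}. For a monic real-rooted polynomial $p$ of degree $d\geq 3$, let $\lambda_1(p)\geq\dots\geq\lambda_d(p)$ be its roots, let $\mu_p$ be the uniform measure on them, and let $D_cp$ be the monic polynomial with roots $c\lambda_i(p)$. We denote by $\Sd$ the set of those $p$ which are \emph{standardized}, in the sense that their finite free cumulants satisfy $\kappa_1=0$ and $\kappa_2=1$. Equivalently, $\sum\lambda_i=0$ and $\sum\lambda_i^2=d-1$. For $p\in\Sd$,
$$Q_n(p):=D_{1/\sqrt n}(p^{\boxplus_d n})\longrightarrow h:=D_{1/\sqrt d}(H_d)\qquad(n\to\infty),$$
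where $H_d$ is the monic probabilists' Hermite polynomial.

Let $L(p,q)$ be the L\'evy distance between $\mu_p$ and $\mu_q$. Arizmendi and Perales \cite[Proposition 3.3]{AP23} proved that
$$C_d:=\sup_{n\geq1}\ \sup_{p\in\Sd}\ \sqrt n\,L(Q_n(p),h)$$
is finite. The rate is thus $n^{-1/2}$, as in classical and in free probability \cite{CG,Kar,MS}. Their upper bound for $C_d$ grows faster than exponentially in $d$, while their lower bound \cite[Proposition 3.5]{AP23} is of order $d^{-1/2}$. More recently, Hashemi and Hyun \cite[Appendix B]{HH} found the exact local rate at which normalized self-convolution contracts towards $h$ in a fixed degree. In classical probability the search for the best constant and the worst distribution has a long history, see \cite{Ess} and, for recent progress, \cite{HC}. This note treats the corresponding problem for $\boxplus_d$.

The example that limits all improvements is the standardized finite free Poisson polynomial
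$$p_*(x)=\Big(x-\frac{d-1}{\sqrt d}\Big)\Big(x+\frac1{\sqrt d}\Big)^{d-1}.$$
We put $\ell_n=Q_n(p_*)$. The roots of $\ell_n$ are the numbers $(x_i-n)/\sqrt{nd}$, where the $x_i$ are the zeros of the Laguerre polynomial $L_d^{(n-d)}$. Poisson polynomials appear in \cite[Remark 3.6]{AP23} as one example with $\kappa_3\neq0$. Our main result says that $p_*$ is extremal. It also covers
$$W(p,q):=\max_i|\lambda_i(p)-\lambda_i(q)|,$$
which is the quantity that the proof in \cite{AP23} estimates.

\begin{thm}\label{levy}
There are absolute constants $K$ and $d_0$ such that the following holds.
\begin{enumerate}
\item If $d\geq5$ and $n\geq Kd$, then $W(Q_n(p),h)\leq W(\ell_n,h)$ for all $p\in\Sd$.
\item If $d\geq d_0$, then $C_d=\sup_{n\geq1}\sqrt n\,L(\ell_n,h)$.
\item Let $-\mathfrak a=-2.338\ldots$ be the first zero of the Airy function. As $d\to\infty$,
$$C_d=\sqrt d-\tfrac43\,\mathfrak a\,d^{-1/6}+O(d^{-1/2}).$$
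\end{enumerate}
\end{thm}

For the Zolotarev distance
$$\zeta_3(p,q):=\sup\Big\{\Big|\int\varphi\,d\mu_p-\int\varphi\,d\mu_q\Big|:\ \varphi\in C^3(\mathbb R),\ |\varphi'''|\leq1\Big\}$$
the problem has a closed solution in every degree and for any number of summands, which need not be equal.

\begin{thm}\label{zol}
Let $d\geq3$, let $p_1,\dots,p_n\in\Sd$, and let $\sigma_i>0$ satisfy $\sum\sigma_i^2=1$. Then
$$\zeta_3\big(D_{\sigma_1}p_1\boxplus_d\cdots\boxplus_dD_{\sigma_n}p_n,\,h\big)\leq\frac{(d-1)(d-2)}{6d^{3/2}}\sum_{i=1}^n\sigma_i^3,$$
with equality if every $p_i$ is $p_*$. In particular, for $n\geq1$ and $p\in\Sd$,
$$\zeta_3(Q_n(p),h)\leq\frac{(d-1)(d-2)}{6d^{3/2}\sqrt n},$$
and here equality holds if and only if $p=p_*$ or $p=D_{-1}p_*$.
\end{thm}

This is a finite free counterpart of Tyurin's sharp bound for $\zeta_3$ in the classical central limit theorem \cite{Tyu}.

As in \cite{AP23}, the main tool for the L\'evy distance is a bound on the cumulants of \cite{AP18}. It is shown in \cite[Lemma 3.2]{AP23} that on $\Sd$ they are bounded by some constant depending on $d$. We find the best such bound in every order.

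\begin{thm}\label{cum}
If $p\in\Sd$ and $2\leq j\leq d$, then $|\kappa_j(p)|\leq\kappa_j(p_*)=d^{j/2-1}$.
\end{thm}

Theorem \ref{cum} allows us to replace Rouch\'e's theorem by a differential equation for the roots whose bounds do not depend on $d$. For $n\geq Kd$ this reduces the problem to the two extreme roots, which we compare with those of $\ell_n$ exactly. The range $n<Kd$ is excluded by passing to a limit in free probability.

The rest of the note has four sections. Section 2 collects preliminaries. Sections 3 and 4 prove Theorems \ref{zol} and \ref{cum}, and Section 5 uses both sections to prove Theorem \ref{levy}.

\section{Preliminaries}

We recall only what is needed below. More background can be found in \cite{AP18,Mar,MSS}.

\subsection{Finite free convolution}
Write $\partial$ for differentiation in $x$. A monic polynomial $p$ of degree $k$ has a unique representation
$$p=T_p\,x^k,\qquad T_p=\exp\Big(-\sum_{j=1}^k\frac{s_j(p)}{j}\,\partial^j\Big).$$
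Then $p\boxplus_kq=T_p\,q$, and the finite free cumulants of $p$ are $\kappa_j(p)=k^{j-1}s_j(p)$. They are additive under $\boxplus_k$, and $\kappa_j(D_cp)=c^j\kappa_j(p)$. The number $s_1$ is the mean of the roots, translations do not change $s_2,\dots,s_k$, and
\begin{equation}\label{var}
k(k-1)s_2=\sum_i(\lambda_i-s_1)^2 .
\end{equation}
The normalization $s_j$ is convenient because $s_j(p'/k)=s_j(p)$ for $j<k$, compare \cite{AFPU}. Applying $F(\partial)(xg)=xF(\partial)g+F'(\partial)g$ to $g=kx^{k-1}$ gives
\begin{equation}\label{ode}
kp=xp'-\sum_{j=1}^ks_j(p)\,p^{(j)}.
\end{equation}
We have $T_h=\exp(-\partial^2/2d)$. Since $p_*$ is a translate of $(1-\partial/\sqrt d)x^d$, we have $\kappa_j(p_*)=d^{j/2-1}$ for $j\geq2$.

By Walsh's theorem \cite{Wal}, $\boxplus_k$ preserves real-rootedness. Hence, if $r$ and $g$ are monic and real-rooted of degrees $d$ and $k\leq d$, then $T_r\,g=g\boxplus_kT_r\,x^k$ is real-rooted, because $T_r\,x^k$ is a multiple of a derivative of $r$.

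We also use a standard fact about rational functions. Suppose that a real rational function $\phi$ is $x+O(1)$ at infinity and takes no real value in the upper half-plane. Then its zeros $\eta_i$ and poles $\xi_i$ are real and interlace, and
\begin{equation}\label{pick}
\phi(x)=x-b-\sum_i\frac{c_i}{x-\xi_i},\qquad \frac1{\phi(x)}=\sum_i\frac{w_i}{x-\eta_i},
\end{equation}
with $c_i,w_i>0$ and $\sum w_i=1$. This applies to $kp/p'$ when $p$ is real-rooted of degree $k$.

\subsection{Moments, cumulants and free limits}
Let $m_j(p)$ be the $j$-th moment of $\mu_p$. By \cite[proof of Theorem 5.2]{AP18}, for $p$ of degree $d\geq j$,
\begin{equation}\label{mc}
m_j(p)=\sum_{\sigma\in\mathcal{NC}(j)}c_\sigma(d)\prod_{V\in\sigma}\kappa_{|V|}(p),\qquad\lim_{d\to\infty}c_\sigma(d)=1,
\end{equation}
where $\mathcal{NC}(j)$ is the set of non-crossing partitions and $c_\sigma(d)$ does not depend on $p$. If $\kappa_1=0$, then $m_3=(d-1)(d-2)\kappa_3/d^2$.

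For a compactly supported probability measure $\nu$, let $\mu^\nu$ be the law with free cumulants $r_1=0$ and $r_{j+2}=\int t^j\,d\nu(t)$, $j\geq0$. It is compactly supported and freely infinitely divisible, and its reciprocal Cauchy transform $F$ satisfies
\begin{equation}\label{fid}
z=F(z)+\int\frac{d\nu(t)}{F(z)-t},\qquad \operatorname{Im}F(z)\geq\operatorname{Im}z>0,
\end{equation}
see \cite{Maa} and \cite[Lecture 13]{NS}. For $\nu=\delta_0$ we get the semicircle law $\musc$.

\subsection{Hermite roots and L\'evy distance}
Put $z_i=\lambda_i(h)$, and
$$\omega(z)=z^2-1+1/d,\qquad\Omega_d=\omega(z_1).$$
Sturm comparison for $u''+(d+\frac12-\frac{x^2}4)u=0$, which is solved by $e^{-x^2/4}H_d$, gives
\begin{equation}\label{gap}
z_i-z_{i+1}\geq\frac{\pi}{\sqrt{d(d+1/2)}}\geq\frac2d .
\end{equation}
It is classical that $z_1=2-\mathfrak a\,d^{-2/3}+O(1/d)$, see \cite[\S18.16(v)]{DLMF}. Hence
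\begin{equation}\label{airy}
\Omega_d/3=1-\tfrac43\,\mathfrak a\,d^{-2/3}+O(1/d).
\end{equation}

The numbers $\sqrt d\,z_i$ are the eigenvalues of the Jacobi matrix with zero diagonal and off-diagonal entries $\sqrt1,\dots,\sqrt{d-1}$. In particular $z_1^2\leq4(1-1/d)$. For $d\geq5$, the last $4\times4$ block is a proper principal submatrix. Its characteristic polynomial $x^4-(3d-6)x^2+(d-1)(d-3)$ equals $(d-1)(5-d)\leq0$ at $x^2=2(d-1)$, so $z_1^2>2(1-1/d)$. Together with \eqref{airy}, this gives an absolute constant $c_0>0$ such that
\begin{equation}\label{omega}
1-1/d+c_0\leq\Omega_d\leq3\qquad(d\geq5).
\end{equation}

The L\'evy distance $d_L$ between laws with distribution functions $F$ and $G$ is the infimum of the $\eta>0$ such that $F(x-\eta)-\eta\leq G(x)\leq F(x+\eta)+\eta$ for all $x$.

\begin{lem}\label{LW}
Let $q\in\Sd$, $L=L(q,h)$ and $W=W(q,h)$. Then $L\geq\min(W,1/d)$. Equality holds if $W\leq2/d$, and $L\leq W/2$ otherwise.
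\end{lem}

\begin{proof}
With $k=\lfloor\eta d\rfloor$, the condition on $\eta$ says that $\lambda_{i+k}(q)\leq z_i+\eta$ and $z_{i+k}\leq\lambda_i(q)+\eta$ for $1\leq i\leq d-k$. It holds if $\eta\geq W$, and for $\eta<1/d$ it holds only then. So $\min(W,1/d)\leq L\leq W$. Now take $\eta=\max(1/d,W/2)$. Then $k\geq\eta d/2$, so $z_i-z_{i+k}\geq\eta\geq W-\eta$ by \eqref{gap}, and the condition holds again.
\end{proof}

\section{Proof of Theorem \ref{zol}}

For a polynomial $\varphi$ and a monic $f$ of degree $d$, let $\mu_f(\varphi)$ be the average of $\varphi$ over the roots of $f$, real or not. This is a polynomial in the coefficients of $f$. The first lemma computes its derivative when three roots of one factor of a convolution are moved.

\begin{lem}\label{three}
Let $p,r$ be monic and real-rooted of degree $d$, let $g$ be obtained from $p$ by deleting three linear factors, and let $\varphi$ be a real polynomial. There is $\xi$ between the extreme roots of $p\boxplus_dr$ such that
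$$\frac{\partial}{\partial t}\Big|_{t=0}\mu_{T_r(p-tg)}(\varphi)=\frac{\varphi'''(\xi)}{2d}.$$
\end{lem}

\begin{proof}
Delete the factors one at a time to get $p=g_0,g_1,g_2,g_3=g$, and put $f_l=T_r\,g_l$. For real $c$ the polynomial $g_{l-1}-cg_l$ is real-rooted, and hence so is $f_{l-1}-cf_l$. Thus \eqref{pick} applies to $f_{l-1}/f_l$. By interlacing, the roots of $f_1$ and $f_2$ lie between the extreme roots of $f_0$. Multiplying the three reciprocals, we get
$$\frac{f_3(z)}{f_0(z)}=\mathbb E\,\frac1{(z-X_1)(z-X_2)(z-X_3)}$$
for independent random variables $X_l$ taking finitely many values in that interval.

On a large circle, $\mu_f(\varphi)=\frac1{2\pi id}\oint\varphi f'/f$. Differentiating and integrating by parts, we see that the derivative in the statement is
$$\frac1{2\pi id}\oint\varphi'(z)\frac{f_3(z)}{f_0(z)}\,dz=\frac1d\,\mathbb E\,\varphi'[X_1,X_2,X_3].$$
The bracket is a second divided difference, and the mean value theorem finishes the proof.
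\end{proof}

By \eqref{ode}, $h$ is annihilated by the operator $\Delta p=xp'-dp-p''/d$. In the spirit of Stein's method, we write $\Delta p$ as a combination of the directions in Lemma \ref{three}. Below, $\sum'$ runs over all $(i,j,k)$ with $j<k$ and $i\notin\{j,k\}$.

\begin{lem}\label{stein}
Let $p\in\Sd$ have roots $\lambda_i$, and put
$$g_{ijk}=\frac{p}{(x-\lambda_i)(x-\lambda_j)(x-\lambda_k)},\qquad c_{ijk}=\frac{(\lambda_j-\lambda_k)^2(\lambda_j+\lambda_k-\lambda_i)}{d(d-1)}.$$
Then
$$\Delta p={\sum}'c_{ijk}\,g_{ijk}\qquad\text{and}\qquad{\sum}'|c_{ijk}|\leq\frac{(d-1)(d-2)}{\sqrt d}.$$
The inequality is strict unless $p=p_*$ or $p=D_{-1}p_*$.
\end{lem}

\begin{proof}
Put $u_i=1/(x-\lambda_i)$ and $S_l=\sum\lambda_i^l$, so that $S_1=0$ and $S_2=d-1$. Using $(\lambda_j-\lambda_k)u_ju_k=u_j-u_k$ in the first and last steps,
\begin{align*}
d(d-1){\sum}'c_{ijk}u_iu_ju_k
&=\sum_{i\neq j}u_iu_j\sum_{k\neq i,j}(\lambda_j-\lambda_k)(\lambda_j+\lambda_k-\lambda_i)\\
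&=\sum_{i\neq j}u_iu_j\big((d-1)\lambda_j(\lambda_j-\lambda_i)-S_2\big)\\
&=d(d-1)\sum_j\lambda_ju_j-(d-1)\frac{p''}{p}.
\end{align*}
Since $\sum\lambda_ju_j=xp'/p-d$, this is the claimed identity.

Let $w_{jk}=(\lambda_j-\lambda_k)^2$. Then $\sum_{j<k}w_{jk}=dS_2$, so $\sum'w_{jk}=d(d-1)(d-2)$. Moreover,
\begin{align*}
{\sum}'w_{jk}(\lambda_j+\lambda_k-\lambda_i)^2&=\sum_{j<k}w_{jk}\big(d(\lambda_j+\lambda_k)^2+S_2-\lambda_j^2-\lambda_k^2\big)\\
&=d(d-1)S_4-S_2^2.
\end{align*}
We now need the classical bound on the sample kurtosis \cite{Dal}, which we derive along with its equality case. Summing over ordered pairs of disjoint two-element sets $e,e'$ gives
\begin{align*}
0\leq\sum_{e\cap e'=\emptyset}w_ew_{e'}&=(dS_2)^2-\sum_i(d\lambda_i^2+S_2)^2+(dS_4+3S_2^2)\\
&=(d^2-3d+3)S_2^2-d(d-1)S_4 .
\end{align*}
Thus $d(d-1)S_4-S_2^2\leq(d-1)^3(d-2)$. By the Cauchy-Schwarz inequality,
$${\sum}'|c_{ijk}|\leq\frac{\sqrt{d(d-1)(d-2)}\,\sqrt{(d-1)^3(d-2)}}{d(d-1)}=\frac{(d-1)(d-2)}{\sqrt d}.$$

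If $p$ is neither $p_*$ nor $D_{-1}p_*$, then $\lambda_2>\lambda_d$ and $\lambda_1>\lambda_{d-1}$. For $d\geq4$, the disjoint sets $\{2,d\}$ and $\{1,d-1\}$ make the kurtosis bound strict. For $d=3$ the roots are distinct, so the numbers $|\lambda_j+\lambda_k-\lambda_i|=2|\lambda_i|$ are not all equal and the Cauchy-Schwarz inequality is strict.
\end{proof}

\begin{proof}[Proof of Theorem \ref{zol}]
Following Lindeberg, we replace the $p_i$ by $h$ one at a time. Consider one step. Let $D_\sigma p$ be the factor being replaced, and let $r$ be the convolution of the other factors, or $x^d$ if there are none. For $0\leq t\leq\sigma$ put
$$r_t=r\boxplus_dD_{\sqrt{\sigma^2-t^2}}\,h,\qquad f_t=T_{r_t}D_tp=e^{-(\sigma^2-t^2)\partial^2/2d}\,T_r\big(t^dp(x/t)\big).$$
By Lemma \ref{stein},
$$\frac{\partial f_t}{\partial t}=-T_{r_t}\big(t^{d-1}(\Delta p)(x/t)\big)=-t^2{\sum}'c_{ijk}\,T_{r_t}D_tg_{ijk}.$$
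Every $f_t$ belongs to $\Sd$, so its roots lie in $I=[-\sqrt d,\sqrt d]$. By approximation it is enough to consider polynomials $\varphi$ with $|\varphi'''|\leq1$ on $I$. For these, Lemma \ref{three} applied to $D_tp$ and $r_t$ bounds the modulus of the derivative of $\mu_{f_t}(\varphi)$ by $\frac{t^2}{2d}\sum'|c_{ijk}|$. Therefore
$$\zeta_3(f_\sigma,f_0)\leq\frac{\sigma^3}{6d}{\sum}'|c_{ijk}|\leq\frac{(d-1)(d-2)}{6d^{3/2}}\,\sigma^3,$$
and the last inequality is strict unless $p\in\{p_*,D_{-1}p_*\}$. Adding the steps proves the bound and the necessary condition for equality.

If every $p_i$ is $p_*$, the convolution has $\kappa_3=\sqrt d\sum\sigma_i^3$, and $\varphi=x^3/6$ gives equality. The case of $D_{-1}p_*$ follows by reflection.
\end{proof}

\section{Proof of Theorem \ref{cum}}

We argue by induction, expressing the top cumulant of $p$ through polynomials obtained by deleting one root of $p'$. The induction step comes down to an inequality for $2\times2$ matrices, which we prove first.

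\begin{lem}\label{matrix}
Let $M\geq0$ be an integer and let $a,b,c\geq0$ satisfy $a^2+Mc^2=1$ and $b^2=(M+2)c^2$. Put $B=\left(\begin{smallmatrix}a&c\\c&b\end{smallmatrix}\right)$ and $v_N=(B^N)_{11}$. Then $v_{M+1}\leq1$.
\end{lem}

\begin{proof}
For $M=0$ we have $v_1=a=1$, and for $M=1$ we have $v_2=a^2+c^2=1$. For $M=2$,
$$v_3=a^3+2ac^2+bc^2=a+2c^3,\qquad c^2=(1-a^2)/2,$$
and the claim follows from $(1-a)(1+a)^3\leq27/16<2$.

Let $M\geq3$ and $t=(M-3)c^2$, so that $a^2+3c^2=1-t$. Since $\|B\|^2\leq a^2+b^2+2c^2=1+4c^2$ and $B$ is symmetric,
$$v_{M+1}\leq\|B\|^{M-3}v_4\leq e^{2t}v_4 .$$
Using $2ab\leq3a^2+b^2/3$, we get
$$v_4=(a^2+c^2)^2+c^2(a+b)^2\leq(1-t)^2+\tfrac43(M-4)c^4 .$$
The last term is at most $t^2/3$, because $4(M-4)\leq(M-3)^2$. Hence for $t\leq1/2$,
$$v_4\leq1-2t+\tfrac43t^2\leq1-2t+2t^2-\tfrac43t^3\leq e^{-2t}.$$
The same term is also at most $\frac43tc^2\leq\frac49t(1-t)$, so $e^{2t}v_4\leq e^{2t}(1-t)(1-\frac59t)$. This bound decreases on $[1/2,1]$, and at $t=1/2$ it equals $13e/36<1$.
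\end{proof}

\begin{proof}[Proof of Theorem \ref{cum}]
We show by induction on $k\geq2$ that every monic real-rooted polynomial of degree at least $k$ satisfies
\begin{equation}\label{sk}
|s_k|\leq s_2^{k/2}.
\end{equation}
This gives the theorem, since $s_2=1/d$ on $\Sd$. The case $k=2$ is trivial, so let $k\geq3$. After differentiating and translating, we may assume that $p$ has degree $k$ and that $s_1(p)=0$. If $s_2(p)=0$, then $p=x^k$ and there is nothing to prove. Otherwise we rescale so that $s_2(p)=1$.

Let $m=k-1$ and $q=p'/k$. By \eqref{ode}, and by \eqref{pick} for $\phi=p/q$,
\begin{equation}\label{mix}
\sum_{l=2}^ks_l(p)\,\partial^{l-2}q'=xq-p=\sum_i\rho_i\,m\,g_i,\qquad g_i=\frac q{x-\xi_i},
\end{equation}
where the $\xi_i$ are roots of $q$ and $\rho_i>0$. Comparing leading coefficients shows that $\sum\rho_i=1$.

Fix $i$ and write $g=g_i$, $\xi=\xi_i$ and $\alpha=(\xi-s_1(g))/m$. We substitute \eqref{ode} for $g$ into $q'=g+(x-\xi)g'$ and obtain
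$$q'=\Big(1-\alpha\partial+\frac1m\sum_{l=2}^{m-1}s_l(g)\,\partial^l\Big)mg .$$
Hence $mg=U_i(\partial)q'$, where $U_i$ is the formal power series
$$U_i(u)=\Big(1-\alpha u+\frac1m\sum_{l=2}^{m-1}s_l(g)u^l\Big)^{-1}.$$
The polynomials $\partial^lq'$, $0\leq l\leq k-2$, are linearly independent. So \eqref{mix} gives
\begin{equation}\label{top}
s_k(p)=\sum_i\rho_i\,[u^{k-2}]U_i(u).
\end{equation}

Put $a=|\alpha|$, $b=\sqrt{s_2(g)}$ and $c=b/\sqrt m$, with $b=0$ if $m=2$. Adjoining $\xi$ to the roots of $g$ increases the sum of squared deviations from the mean by $\frac{m-1}m(\xi-s_1(g))^2$. As $s_2(q)=1$, formula \eqref{var} gives
$$m(m-1)=(m-1)(m-2)b^2+m(m-1)a^2 .$$
Thus $a,b,c$ satisfy the hypotheses of Lemma \ref{matrix} with $M=m-2=k-3$. By induction, $|s_l(g)|\leq b^l$ for $2\leq l\leq m-1$. The coefficients of $U_i$ are therefore bounded in modulus by those of
$$\Big(1-au-\frac{c^2u^2}{1-bu}\Big)^{-1}=\big((I-uB)^{-1}\big)_{11}=\sum_{N\geq0}v_Nu^N .$$
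By Lemma \ref{matrix}, $|[u^{k-2}]U_i|\leq1$ for every $i$, and \eqref{top} proves \eqref{sk}.
\end{proof}

\section{Proof of Theorem \ref{levy}}

We begin with the extreme roots. The idea of moving three variables while two power sums stay fixed comes from the equal variable method \cite{Bra,Cir}. For related results, see \cite{BB} on the preservation of ordinary majorization and \cite{Soo} on higher convex orders under free convolution.

\begin{lem}\label{edge}
For $p\in\Sd$ and $n\geq1$ we have $\lambda_1(Q_n(p))\leq\lambda_1(\ell_n)$ and $\lambda_d(Q_n(p))\leq\lambda_d(\ell_n)$.
\end{lem}

\begin{proof}
Fix a monic real-rooted $r$ of degree $d$. Let $I$ be a compact interval containing the roots of $f\boxplus_dr$ for all $f\in\Sd$, and let $\varphi$ be a polynomial with $\varphi'''>0$ on $I$. Let $f$ maximize $\mu_{f\boxplus_dr}(\varphi)$ on the compact set $\Sd$, and call its roots $\lambda_i$. Write $f=vg$ with $v=(x-\lambda_1)(x-\lambda_2)(x-\lambda_d)$. If $\lambda_2>\lambda_d$, then $v-t$ is real-rooted for small $t>0$, so $f-tg\in\Sd$. By Lemma \ref{three} this contradicts maximality. Hence $\lambda_2=\lambda_d$, that is, $f=p_*$.

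We approximate $\varphi$, replace the factors of $p^{\boxplus_dn}$ one at a time, and rescale. This gives
$$\int\varphi\,d\mu_{Q_n(p)}\leq\int\varphi\,d\mu_{\ell_n}$$
for all $\varphi\in C^3(\mathbb R)$ with $\varphi'''\geq0$. The two claims follow by taking $\varphi(x)=(x-\lambda_1(\ell_n))_+^4$ and $\varphi(x)=-(\lambda_d(Q_n(p))-x)_+^4$.
\end{proof}

From now on we write, for $p\in\Sd$,
$$\eps=\sqrt{d/n},\qquad\gamma_j=d^{1-j/2}\kappa_j(p).$$
Then $\kappa_j(Q_n(p))=\gamma_j\eps^{j-2}$, and $|\gamma_j|\leq1$ by Theorem \ref{cum}. The next result describes all the roots when $\eps$ is small.

\begin{prop}\label{flow}
There is an absolute constant $A$ with the following property. If $p\in\Sd$ and $\eps\leq1/100$, there is a real function $u\in C^2[-2,2]$ such that $\lambda_i(Q_n(p))=z_i+\eps u(z_i)$ for all $i$, and
$$\Big|u-\frac{\gamma_3}3\,\omega\Big|\leq A\eps,\qquad\Big|u''-\frac{2\gamma_3}3\Big|\leq A\eps\qquad\text{on }[-2,2].$$
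\end{prop}

\begin{proof}
For $t\in\mathbb C$, let $f_t$ be the monic polynomial of degree $d$ with $\kappa_1=0$ and $\kappa_j=\gamma_jt^{j-2}$ for $j\geq2$. Thus $f_0=h$ and $f_\eps=Q_n(p)$. Put $y_k=d^{-k}f_t^{(k)}(x)$. Differentiating \eqref{ode} $k$ times gives
\begin{equation}\label{sys}
y_{k+2}=xy_{k+1}-\Big(1-\frac kd\Big)y_k-\sum_{j=3}^d\gamma_jt^{j-2}y_{k+j},\qquad0\leq k\leq d-2,
\end{equation}
where $y_l=0$ for $l>d$.

Let $|x|<3$ and $|t|<1/30$. Regard \eqref{sys} as a linear system in $y_2,\dots,y_d$, with $y_0=0$ and $y_1$ given. For any solution put $N=\max_l6^{-l}|y_l|$. Then
$$6^{-k-2}|y_{k+2}|\leq\Big(\frac12+\frac1{36}+\frac14\Big)N=\frac79N,$$
so $N=|y_1|/6$. In particular the system is nonsingular. Its solution is $y_k=Y_k(x,t)y_1$, where $Y_k$ is holomorphic and $|Y_k|\leq6^{k-1}$.

If $x$ is a root of $f_t$ in this region, then $y_0=0$ and $y_d\neq0$. So $y_1\neq0$ and the root is simple. Since $\partial f_t/\partial t=-d\sum_{j\geq3}\frac{j-2}j\gamma_jt^{j-3}y_j$ and $f_t'=dy_1$, the root moves with velocity
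$$V(x,t)=\sum_{j=3}^d\frac{j-2}j\,\gamma_jt^{j-3}\,Y_j(x,t).$$
This function is holomorphic on the whole region, it is real for real arguments, and $|V|\leq36\sum_{l\geq0}5^{-l}=45$. At $t=0$, \eqref{sys} gives $Y_2=x$ and $Y_3=\omega(x)$, so $V(x,0)=\gamma_3\omega(x)/3$.

For $|z|<5/2$ and $0\leq t\leq1/100$, let $X(z,t)$ solve $\partial X/\partial t=V(X,t)$ with $X(z,0)=z$. Since $|X-z|\leq45t<1/2$, the solution exists and is holomorphic in $z$. By uniqueness of solutions it is real and increasing for real $z$, and $\lambda_i(f_t)=X(z_i,t)$. The Schwarz lemma gives $|V(x,t)-V(x,0)|\leq2700\,t$, and $V(\cdot,0)$ is $2$-Lipschitz on $|x|<3$. Hence $u(z)=(X(z,\eps)-z)/\eps$ satisfies
$$|u(z)-V(z,0)|\leq\frac1\eps\int_0^\eps(2700\,t+90\,t)\,dt=1395\,\eps\qquad(|z|<5/2).$$
Cauchy's estimate gives the bound on $u''$.
\end{proof}

When $\eps$ is not small, we show that the ratio $L/\eps$ stays below $1$ by a definite amount in large degree. We first prove the corresponding statement in free probability.

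\begin{lem}\label{free}
If $\delta>0$ and $\nu$ is a probability measure on $[-\delta,\delta]$, then $d_L(\mu^\nu,\musc)<\delta$.
\end{lem}

\begin{proof}
For all $x$ we have $\mu^\nu(x,\infty)\leq\musc(x-\frac34,\infty)+\frac34$. Indeed, for $x\leq\frac34$ the right side exceeds $1$, and for $x>\frac34$ the left side is at most $16/25$ by Cantelli's inequality. The same argument applies to left tails, so $d_L\leq\frac34$. We may therefore assume that $\delta\leq\frac34$.

For $0\leq\tau\leq1$, let $\mu_\tau$ be the law associated with the image of $\nu$ under $t\mapsto\tau t$, and let $F_\tau$ be its reciprocal Cauchy transform. Then $\mu_0=\musc$ and $\mu_1=\mu^\nu$, and $\mu_\tau$ is weakly continuous in $\tau$ because its moments are continuous. Put
$$\Theta_\tau(w)=w+\int\frac{d\nu(t)}{w-\tau t},\qquad\psi_\tau(w)=\int\frac{d\nu(t)}{|w-\tau t|^2}.$$
By \eqref{fid}, $\Theta_\tau(F_\tau(z))=z$. Taking imaginary parts gives $\psi_\tau(F_\tau(z))<1$. It follows that $|F_\tau(z)|>1-\tau\delta$. It also follows that $\Theta_\tau'(F_\tau(z))\neq0$, so $F_\tau(z)$ is smooth in $\tau$ and $\dot F_\tau=-\dot\Theta_\tau(F_\tau)F_\tau'$, where the dot denotes the derivative in $\tau$.

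Define, by integration along a vertical ray,
$$E_\tau(z)=-\int_{F_\tau(z)}^{F_\tau(z)+i\infty}\dot\Theta_\tau(w)\,\frac{dw}{w^2}.$$
The function $\psi_\tau$ decreases along the ray, so $|\dot\Theta_\tau|\leq\delta\psi_\tau\leq\delta$ there. Hence
\begin{equation}\label{E}
|E_\tau(z)|\leq\int_0^\infty\frac{\delta\,dy}{|F_\tau(z)|^2+y^2}=\frac{\pi\delta}{2|F_\tau(z)|}\leq\frac{\pi\delta}{2(1-\tau\delta)} .
\end{equation}
Moreover, $E_\tau'=\dot\Theta_\tau(F_\tau)F_\tau'/F_\tau^2$ is the derivative of $1/F_\tau$ in $\tau$. Therefore
$$\int\log(z-x)\,d(\mu_1-\mu_0)(x)=\int_0^1E_\tau(z)\,d\tau,$$
since both sides have the same derivative in $z$ and tend to $0$ as $z\to i\infty$.

Let $z$ tend to a real point $x$ which is not an atom of $\mu_1$. The imaginary part of the left side tends to $\pi(\mu_1-\mu_0)(x,\infty)$. By \eqref{E}, the Kolmogorov distance, and hence the L\'evy distance, is at most $\frac12\log\frac1{1-\delta}$. This is less than $\delta$ on $(0,\frac34]$, by convexity and because $\log2<\frac34$.
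\end{proof}

\begin{lem}\label{mid}
For every $\eps_0>0$ there are $\theta<1$ and $d_1$ such that $L(Q_n(p),h)\leq\theta\eps$ whenever $d\geq d_1$, $p\in\Sd$ and $\eps\geq\eps_0$.
\end{lem}

\begin{proof}
Otherwise there is a sequence of triples $(d,n,p)$ with $d\to\infty$, $\eps\geq\eps_0$ and $\liminf L(Q_n(p),h)/\eps\geq1$. Since $L\leq1$, we may assume that $\eps\to\delta\in(0,\infty)$. Let $\alpha_i=\lambda_i(p)/\sqrt d$. The measures $\sum\alpha_i^2\delta_{\alpha_i}$ are supported on $[-1,1]$ and have mass $1-1/d$, so we may also assume that they converge weakly to a probability measure $\rho$.

The cumulants of $D_{1/\sqrt d}\,p$ are $\gamma_j/d$, with $|\gamma_j|\leq1$. So \eqref{mc} gives $\sum_i\alpha_i^j=\gamma_j+o(1)$ for each fixed $j\geq2$. Hence
$$\kappa_{j+2}(Q_n(p))\longrightarrow\int t^j\,d\nu(t)\qquad(j\geq0),$$
where $\nu$ is the image of $\rho$ under $t\mapsto\delta t$. By \eqref{mc} again, $\mu_{Q_n(p)}\to\mu^\nu$ and $\mu_h\to\musc$ in moments, and hence weakly. Thus $d_L(\mu^\nu,\musc)\geq\delta$, which contradicts Lemma \ref{free}.
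\end{proof}

\begin{proof}[Proof of Theorem \ref{levy}]
Fix $\eps_0\in(0,1/100]$ with $A\eps_0\leq\min(c_0/6,1/15)$, and put $K=\eps_0^{-2}$.

(1) Let $d\geq5$ and $\eps\leq\eps_0$. By \eqref{omega}, $\max_i|\omega(z_i)|=\Omega_d\geq4/5$. Since $\gamma_3=1$ for $p_*$, Proposition \ref{flow} gives
\begin{equation}\label{two}
W(\ell_n,h)\geq\eps\Big(\frac{\Omega_d}3-A\eps\Big),\qquad W(Q_n(p),h)\leq\eps\Big(\frac{|\gamma_3|\Omega_d}3+A\eps\Big).
\end{equation}
If $|\gamma_3|\leq1/2$ this proves the claim, because $2A\eps\leq2/15\leq\Omega_d/6$.

In the remaining case we may assume, by reflection, that $\gamma_3>1/2$. Then the function $u$ of Proposition \ref{flow} is convex. So the largest of the numbers $\lambda_i(Q_n(p))-z_i=\eps u(z_i)$ occurs at $i=1$ or $i=d$, and by Lemma \ref{edge} it is at most $W(\ell_n,h)$. In the other direction, \eqref{omega} and \eqref{two} give
$$z_i-\lambda_i(Q_n(p))\leq\eps\Big(\frac{1-1/d}3+A\eps\Big)\leq\eps\Big(\frac{\Omega_d}3-A\eps\Big)\leq W(\ell_n,h).$$

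(2) For fixed $d\geq5$, \eqref{two} and Lemma \ref{LW} show that $L(\ell_n,h)/\eps\to\Omega_d/3$ as $n\to\infty$. Hence
\begin{equation}\label{lower}
\frac{C_d}{\sqrt d}=\sup_{n,p}\frac{L(Q_n(p),h)}{\eps}\geq\frac{\Omega_d}3 .
\end{equation}
Take $\theta$ and $d_1$ from Lemma \ref{mid}, where we may assume that $\theta\geq3/5$. By \eqref{airy} there is $d_0\geq\max(d_1,5)$ such that $\Omega_d/3>\theta$ for all $d\geq d_0$. For such $d$, the supremum in \eqref{lower} may be restricted to the pairs $(n,p)$ with $L(Q_n(p),h)>\theta\eps$.

Consider such a pair, and write $L$ and $W$ for the two distances between $Q_n(p)$ and $h$. By Lemma \ref{mid}, $\eps<\eps_0$. By \eqref{omega} and \eqref{two}, $W/2\leq\frac8{15}\eps<L$. Lemma \ref{LW} and part (1) now give
$$L=\min(W,1/d)\leq\min(W(\ell_n,h),1/d)\leq L(\ell_n,h).$$
This proves (2).

(3) For the same pairs we have $\theta\eps<L\leq1/d$, so $\eps<2/d$. By \eqref{two}, $L/\eps\leq\Omega_d/3+2A/d$. Together with \eqref{lower} this gives
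$$0\leq C_d-\frac{\sqrt d\,\Omega_d}3\leq\frac{2A}{\sqrt d}\qquad(d\geq d_0),$$
and \eqref{airy} completes the proof.
\end{proof}

\begin{rem}
For $d\geq5$ and a fixed $p\in\Sd$, Proposition \ref{flow} and Lemma \ref{LW} give
$$\lim_{n\to\infty}\sqrt n\,L(Q_n(p),h)=\frac{\Omega_d}3\,|\kappa_3(p)|.$$
In large degree this is $(1+o(1))|m_3(p)|$, to be compared with the lower bound $|m_3(p)|/(3d)$ in \cite[Proposition 3.5]{AP23}. If $m_3(p)=0$ and $n\geq10^4d$, Proposition \ref{flow} gives $W(Q_n(p),h)\leq Ad/n$. So in this range the rate $1/n$ of \cite[Remark 3.7]{AP23} holds with a constant that is linear in $d$.
\end{rem}

Two questions are left open. The number $d_0$ comes from the compactness argument in Lemma \ref{mid} and is not explicit, and we do not know whether part (2) of Theorem \ref{levy} holds in every degree. We also do not know whether part (1) holds for every $n$, as its analogue for $\zeta_3$ does.

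\end{document}
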